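# CHAOS IN TEMPERATURE IN THE RETRIEVAL PHASE OF THE HOPFIELD MODEL:

Claude

*Autonomous unpublished manuscript*

# WHICH PATTERN CARRIES THE GIBBS MEASURE AT SMALL LOAD

**Abstract:** We ask whether the pattern selected by the Gibbs measure of the Hopfield model depends on the temperature. We take $N$ neurons and $M$ patterns with $\ln M/\ln N\to1$, inverse temperatures in a compact interval $J\subset(1,\infty)$, and a load $\alpha=M/N$ below a small constant depending on $J$. With probability tending to one: 1) Two distinct fixed temperatures select the same pattern if $M\ll N/\ln N$, and different patterns if $M\gg N/\ln N$. 2) In the second case, the number of patterns selected somewhere in $J$ is asymptotic to an explicit multiple of $\sqrt{\alpha\ln N}$. 3) The selected pattern is the one at which the Hubbard–Stratonovich function has its absolute minimum if $M\ll N/(\ln N)^{1/3}$, and another one if $M\gg N/(\ln N)^{1/3}$. We compute the limiting probabilities in both critical windows.

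## 1. Introduction

At low temperature and small load, the Gibbs measure of the Hopfield model [Ho] splits into pieces attached to the stored patterns. Bovier and Gayrard [BG1] studied this through an explicit random function $\Phi$ on $\mathbb R^M$. They showed that $\Phi$ has a convex well near each pattern, and that all wells have the same weight on the exponential scale. The replica symmetric equations of [AGS] were then proved for a single well [T2, BG2], and the limiting free energy is now known at all loads and temperatures [ABC].

These results do not say which well is the heaviest, since that is decided by lower order corrections. At a fixed temperature this question was studied by Külske [Ku] for bounded $M$. Bovier and Mason [BM] proved that one pattern takes nearly all the weight when $M\to\infty$ and $M^2\ln M/N\to0$.

Here we ask whether the selected pattern changes with the temperature. Theorem 2 of [BG1] suggests that it does not: to first order, the bottom of each well is displaced in a direction that is the same at all temperatures. We will see that at small positive load the selected pattern nevertheless changes an unbounded number of times. Moreover, it is typically not the pattern with the deepest well.

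We first fix the notation. Let $\xi_i^\mu$, $i\le N$, $\mu\le M$, be independent symmetric signs, and write $\xi_i=(\xi_i^\mu)_\mu\in\mathbb R^M$. The overlap vector of $\sigma\in\{-1,1\}^N$ is $m_N(\sigma)=N^{-1}\sum_i\sigma_i\xi_i$. The Gibbs measure is $\mathcal G_\beta(\sigma)\propto\exp(\beta N|m_N(\sigma)|^2/2)$, where $|\cdot|$ is the Euclidean norm. Let $z$ be the sum of $m_N(\sigma)$ and an independent centered Gaussian vector with covariance $(\beta N)^{-1}\mathbb 1$. Then $z$ has density proportional to $e^{-\beta N\Phi}$, where

$$\Phi(z)=\frac12|z|^2-\frac1N\sum_{i=1}^Nf((\xi_i,z)),\qquad f(x)=\beta^{-1}\ln\cosh\beta x. \tag{1.1}$$

Given $z$, the spins are independent with means $\tanh\beta(\xi_i,z)$.

For $\beta>1$ let $m^*=m^*(\beta)$ be the positive solution of $m=\tanh\beta m$. Let $B_\mu$ be the closed ball of radius $\rho$ around $m^*e^\mu$, where $e^\mu$ is the $\mu$-th unit vector. The weight of pattern $\mu$ is

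$$w_\mu(\beta)=\mathcal G_\beta\big(m_N(\sigma)\in B_\mu\cup(-B_\mu)\big).$$

We say that $\mu$ *carries* $\mathcal G_\beta$ if $w_\mu(\beta)\ge1-1/N$.

Fix $J=[\beta_0,\beta_1]$ with $1<\beta_0<\beta_1<\infty$. The three theorems below hold for every sufficiently small $\rho>0$ and some $\alpha_0=\alpha_0(J,\rho)>0$, under the assumption

$$\alpha\equiv M(N)/N\le\alpha_0,\qquad \ln M/\ln N\to1. \tag{1.2}$$

Put

$$\kappa(\beta)=\beta(1-(m^*)^2),\qquad \chi(\beta)=\frac{\kappa}{1-\kappa},\qquad \delta(\beta)=\frac{\kappa(2\beta-3\kappa+\kappa^2)}{(1-\kappa)^4}. \tag{1.3}$$

Thus $\chi$ is the Curie–Weiss susceptibility. With $x=\beta m^*$ one has $\kappa=2x/\sinh2x$, so $0<\kappa<1$, $\chi'<0$ and $\delta>0$. In (3.5) we define a smooth function $v_\alpha$ on $J$, explicitly in terms of the replica symmetric equations. We set $\ell_\alpha(\beta,\tilde\beta)=|\int_\beta^{\tilde\beta}v_\alpha|$, and we will show that

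$$\ell_\alpha(\beta,\tilde\beta)=\sqrt\alpha\,|\chi(\beta)-\chi(\tilde\beta)|\,(1+O(\alpha)). \tag{1.4}$$

Finally, with independent standard normal variables $g,\tilde g$, let

$$p(d)=\mathbb E_g\Big[\Big(\mathbb E_{\tilde g}\max\{1,e^{d(\tilde g-g)}\}\Big)^{-1}\Big],\qquad p(\infty)=0. \tag{1.5}$$

Then $p(0)=1$, and $0<p(d)<1$ for $0<d<\infty$.

**Theorem 1:** *Assume (1.2). Let $\beta,\tilde\beta\in J$, possibly depending on $N$, satisfy $\sqrt{2\ln N}\,\ell_\alpha(\beta,\tilde\beta)\to d\in[0,\infty]$. With probability tending to one, each of $\mathcal G_\beta$ and $\mathcal G_{\tilde\beta}$ is carried by a pattern. The probability that it is the same pattern tends to $p(d)$. Moreover, for $0<\epsilon<m^*(\beta_0)^2/2$,*

$$\mathbb E\,\mathcal G_\beta\otimes\mathcal G_{\tilde\beta}\Big(\Big|\frac1N\sum_i\sigma_i\tilde\sigma_i\Big|>\epsilon\Big)\to p(d). \tag{1.6}$$

For fixed $\beta\ne\tilde\beta$ in $J$, and within the range (1.2), the overlap between the two temperatures therefore tends to zero if and only if $M\ln N/N\to\infty$. At fixed small $\alpha>0$, any change of temperature much larger than $(\ln N)^{-1/2}$ has this effect.

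**Theorem 2:** *Assume (1.2) and $\alpha\ln N\to\infty$. Fix $x\in(0,1)$, and let $D_N$ be the number of patterns with $\sup_{\beta\in J}w_\mu(\beta)>x$. Then*

$$\frac{D_N}{\ell_\alpha(\beta_0,\beta_1)\sqrt{\ln N}}\to\sqrt{\frac2\pi}\qquad\text{in probability.}$$

**Theorem 3:** *Assume (1.2). Let $\beta\in J$ and $\delta(\beta)\sqrt{2\alpha^3\ln N}\to d\in[0,\infty]$. With probability tending to one, $\Phi$ attains its absolute minimum at a single pair of points $\pm\hat z$, with $\hat z\in B_{\hat\mu}$ for some $\hat\mu$. The probability that $\hat\mu$ carries $\mathcal G_\beta$ tends to $p(d)$. The probability that another pattern does so tends to $1-p(d)$.*

**Remark:** The following heuristic explains the scale $N/\ln N$; it is not used in the proofs. Let $A=N^{-1}\sum_i\xi_i\xi_i^t$ and $z^{(\mu)}=(A-\mathbb 1)e^\mu$. In the quadratic approximation, the depth of the $\mu$-th well is, up to a constant, proportional to

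$$|z^{(\mu)}|^2+\chi(\beta)\,\big(z^{(\mu)},(A-\mathbb 1)z^{(\mu)}\big)+\cdots.$$

The two terms are nearly independent, and the fluctuations of the second are smaller by a factor of order $\sqrt\alpha$. An independent perturbation of relative size $\sqrt\alpha$ changes the index of the largest of $M$ Gaussian variables once $\alpha\ln M$ is of order one.

Chaos in temperature has been proved for mixed $p$-spin glasses [C, P, BSZ]. Its explanation by crossings of free energy levels was developed by Krzakala and Martin [KM] in a model that postulates random energies and entropies. Here the mechanism is derived from the Hamiltonian, in a replica symmetric phase. Sasaki [Sa] has designed a network whose recalled pattern depends on the temperature, by storing two patterns on different graphs. Our results concern the unmodified Hebb rule.

The paper is organized as follows. Section 2 contains the facts on the wells of $\Phi$ that we need. Section 3 introduces a covariance kernel and computes its geometry. Section 4 is the main part. There we compare the free energies and the depths of all wells, at all temperatures at once, with $M$ independent Gaussian processes. Section 5 studies the upper envelope of these processes, and Section 6 proves the theorems.

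Constants $c,C>0$ may depend on $J$ and $\rho$ and may change from line to line. We always take $N$ large.

## 2. The wells of Φ

The next lemma is a version of Theorems 1 and 4.15 of [BG1] that is uniform in $\beta\in J$. Put $\phi(x)=x^2/2-f(x)$, so that $\Phi(\pm m^*e^\mu)=\phi(m^*)$.

**Lemma 2.1:** *There is $c_0>0$ such that for every small $\rho$ there are $c_1,\alpha_0>0$ with the following property. For $\alpha\le\alpha_0$, on an event $\Omega_N$ of probability at least $1-e^{-cN}$, we have $\|A\|\le2$ and, for all $\beta\in J$:*

*(i) $c_0\le\nabla^2\Phi\le1$ on every $B_\mu$;*

*(ii) $\Phi(z)\ge\phi(m^*)+c_1(1+|z|^2)$ if $z$ is at distance at least $\rho/4$ from all the points $\pm m^*e^\mu$.*

**Proof:** Since $f''(m^*)=\kappa<1$, there are $c_0,r>0$ such that $f''(x)\le1-3c_0$ whenever $||x|-m^*|\le r$. By Section 2 of [BG1], $\|A\|\le1+c_0$ with probability $1-e^{-cN}$ if $\alpha_0$ is small.

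For a unit vector $v$ we have $\mathbb Ee^{(\xi_i,v)^2/4}\le\sqrt2$. Take a union bound over a $1/4$-net of the sphere, of size at most $9^M$, and over all sets $I$ of at most $\eta N$ sites. If $\eta$ and $\alpha_0$ are small, it gives $\|N^{-1}\sum_{i\in I}\xi_i\xi_i^t\|\le c_0/\beta_1$ for all such $I$, with probability $1-e^{-cN}$. For $z\in B_\mu$ and small $\rho$, at most $2N\rho^2/r^2\le\eta N$ sites have $|(\xi_i,z-m^*e^\mu)|>r$. As $0\le f''\le\beta_1$, this proves (i).

For $|z|\ge3$ we have $\Phi(z)\ge|z|^2/2-\sqrt2|z|\ge|z|^2/40$, while $\phi(m^*)<0$. So let $|z|\le3$ and $x=(\xi_1,z)$. By Lemma 3.2 of [BG1], $\phi(x)-\phi(m^*)\ge c(|x|-m^*)^2$. The Schwarz inequality then gives

$$\mathbb E\Phi(z)-\phi(m^*)\ge c\big(\mathbb E(x^2-(m^*)^2)^2\big)^2=c\big((|z|^2-(m^*)^2)^2+2|z|^4-2\|z\|_4^4\big)^2.$$

Since $\|z\|_4^4\le|z|^2\|z\|_\infty^2$, the right side is bounded below on the set in (ii), uniformly in $M$.

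The summands in (1.1) are subgaussian. When $\|A\|\le2$, the function $\Phi$ is $C$-Lipschitz in $(\beta,z)\in J\times\{|z|\le3\}$. A union bound over a net of size $C^{M+1}$ therefore makes $\sup|\Phi-\mathbb E\Phi|$ smaller than half of that lower bound, with probability $1-e^{-cN}$, if $\alpha_0$ is small. ◇

We define

$$L_\mu(\beta)=\beta^{-1}\ln\int_{B_\mu}e^{-\beta N\Phi(z)}dz,\qquad \hat L_\mu(\beta)=-N\min_{B_\mu}\Phi. \tag{2.1}$$

**Corollary 2.2:** *If $\alpha_0$ is small, then on $\Omega_N$ the following holds for all $\beta\in J$ and all $\mu$. The integral of $e^{-\beta N\Phi}$ over the set in Lemma 2.1(ii) is at most $e^{-cN}e^{\beta L_\mu}$. Except with probability $e^{-cN}$, the vectors $z$ and $m_N(\sigma)$ lie within $\rho/2$ of one and the same point $\pm m^*e^\nu$. In particular,*

$$w_\mu(\beta)=\frac{e^{\beta L_\mu(\beta)}}{\sum_\nu e^{\beta L_\nu(\beta)}}+O(e^{-cN}). \tag{2.2}$$

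**Proof:** Subtract $\phi(m^*)$ from $\Phi$. The integral over the set in (ii) is then at most $e^{-c_1N}(\pi/c_1\beta N)^{M/2}$. For the integral over $B_\mu$, use $\nabla^2\Phi\le1$ and pair the points $m^*e^\mu\pm v$. This gives the lower bound

$$\int_{|v|\le\rho}e^{-\beta N|v|^2/2}dv\ge\tfrac12(2\pi/\beta N)^{M/2},$$

and hence the first claim. The others follow because $|z-m_N(\sigma)|\le\rho/4$ except with probability $e^{-cN}$. ◇

## 3. The mean field equations and a covariance kernel

We treat $L_\mu$ and $\hat L_\mu$ together by means of an auxiliary parameter $u\in[0,u_0]$, where $u_0\le1/(2\beta_1)$ is small. For $\theta=(\beta,u)$ set

$$F_\theta(h)=f(x)-\frac u2f'(x)^2,\qquad\text{where } x=h+uf'(x).$$

This function is even in $h$, and its partial derivatives of positive order are bounded. It equals $f$ when $u=0$, and

$$F_\theta'(h)=f'(x),\qquad F_\theta''(h)=\frac{f''(x)}{1-uf''(x)},\qquad\partial_uF_\theta(h)=\frac12f'(x)^2. \tag{3.1}$$

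With $h=m+\sqrt R\,g$, consider the equations

$$m=\mathbb EF_\theta'(h),\qquad R=\frac{\alpha\,\mathbb EF_\theta'(h)^2}{(1-\mathbb EF_\theta''(h))^2}. \tag{3.2}$$

For $u=0$ they are the replica symmetric equations of [AGS].

Let $\mathcal D=\{|m-m^*|\le\rho,\ 0\le R\le\rho^2\}$, and choose $\rho$, $u_0$, $\alpha_0$ small, in this order. On $\mathcal D$, the first right-hand side has $m$-derivative in $[0,1-c]$ and a bounded $R$-derivative. The second one is $O(\alpha)$, and so are its derivatives. Hence the right-hand sides map $\mathcal D$ into itself and form a contraction for a norm $|m|+C|R|$. We denote the fixed point by $(m_\theta,R_\theta)$ and put $\kappa_\theta=\mathbb EF''_\theta(h)$ there.

The map $u\mapsto\alpha/(1-\kappa_{(\beta,u)})$ is a contraction of $[0,u_0]$. Its fixed point satisfies $\hat u=\alpha/(1-\kappa(\beta))+O(\alpha^2)$. We call $(\beta,0)$ a *thermal label* and $(\beta,\hat u)$ a *ground label*. They will correspond to $L_\mu(\beta)$ and $\hat L_\mu(\beta)$.

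Given $\theta,\tilde\theta$, let $(X,\tilde X)$ be centered Gaussian with variances $R_\theta,R_{\tilde\theta}$ and covariance $S$. Put

$$\Gamma(S)=\mathrm{Cov}\big(F_\theta(m_\theta+X),F_{\tilde\theta}(m_{\tilde\theta}+\tilde X)\big),\qquad\lambda=\frac{\alpha}{(1-\kappa_\theta)(1-\kappa_{\tilde\theta})}.$$

Gaussian integration by parts gives $\Gamma^{(k)}(S)=\mathbb EF_\theta^{(k)}F_{\tilde\theta}^{(k)}$ for $k\ge1$. By (3.2) and the Schwarz inequality, $\lambda|\Gamma'|\le(R_\theta R_{\tilde\theta})^{1/2}$. Also $\lambda|\Gamma''|\le C\alpha$. So for $t\in[0,1]$ the equation

$$S_t=t\lambda\,\Gamma'(S_t) \tag{3.3}$$

has a unique solution, again by contraction. We define

$$K(\theta,\tilde\theta)=\int_0^1\Gamma(S_t)\,dt=\Gamma(S_1)-\tfrac12S_1\Gamma'(S_1), \tag{3.4}$$

where the second form follows from (3.3) by integrating by parts. Finally we set

$$\cos\omega(\theta,\tilde\theta)=\frac{K(\theta,\tilde\theta)}{\sqrt{K(\theta,\theta)K(\tilde\theta,\tilde\theta)}},\qquad v_\alpha(\beta)=\Big(\partial_\beta\partial_{\tilde\beta}\ln K\big((\beta,0),(\tilde\beta,0)\big)\Big|_{\tilde\beta=\beta}\Big)^{1/2}. \tag{3.5}$$

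**Lemma 3.1:** *The kernel $K$ is positive semidefinite, $K(\theta,\theta)\ge c\alpha$, $\omega\le C\sqrt\alpha$, and (1.4) holds. Moreover:*

*(i) for two thermal labels, $\omega=\ell(1+O(\ell))$ with $\ell=\ell_\alpha(\beta,\tilde\beta)$;*

*(ii) for the thermal and the ground label of the same $\beta$, $\omega=\alpha^{3/2}\delta(\beta)(1+O(\alpha))$.*

**Proof:** The Hermite expansion reads $\Gamma(S)=\sum_{k\ge1}\mathbb EF_\theta^{(k)}\,\mathbb EF_{\tilde\theta}^{(k)}\,S^k/k!$. By the Schur product theorem, the iterates of (3.3) started at $0$ are positive semidefinite kernels in $(\theta,\tilde\theta)$. Hence so are $S_t$, $\Gamma(S_t)$ and $K$.

The Gaussian expectations above are smooth in the means and covariances, up to the boundary of the cone of covariance matrices. By implicit differentiation, $K$ is smooth in $(\alpha,\theta,\tilde\theta)$, up to $\alpha=0$. Taylor's formula for $\Gamma$ at $S=0$, inserted in (3.3) and (3.4), gives

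$$K=\tfrac12\lambda\, m_\theta^2m_{\tilde\theta}^2\big(1+\lambda\kappa_\theta\kappa_{\tilde\theta}+O(\alpha^2)\big).$$

Let $\chi_0(\theta)$ be the value of $\kappa_\theta/(1-\kappa_\theta)$ at $\alpha=0$. Then, for a smooth symmetric function $r$,

$$\ln K=\ln\big(\tfrac12\lambda m_\theta^2m_{\tilde\theta}^2\big)+\alpha\chi_0(\theta)\chi_0(\tilde\theta)+\alpha^2r(\alpha,\theta,\tilde\theta).$$

The first term is a sum of a function of $\theta$ and a function of $\tilde\theta$, so it drops out of (3.5). Thus

$$-2\ln\cos\omega=\alpha\big(\chi_0(\theta)-\chi_0(\tilde\theta)\big)^2+O(\alpha^2|\theta-\tilde\theta|^2). \tag{3.6}$$

For thermal labels $\chi_0=\chi$, and $\chi'$ does not vanish on $J$. So $\partial_\beta\partial_{\tilde\beta}\ln K=\alpha\chi'(\beta)\chi'(\tilde\beta)(1+\alpha r_1)$ with $r_1$ smooth. This gives (1.4), and also

$$\partial_\beta\partial_{\tilde\beta}\ln K=v_\alpha(\beta)v_\alpha(\tilde\beta)\big(1+O(\alpha|\beta-\tilde\beta|)\big).$$

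The integral of this mixed derivative over $[\beta,\tilde\beta]^2$ equals $-2\ln\cos\omega=\omega^2(1+O(\omega^2))$. This proves (i).

At $\alpha=0$ we have $m_\theta=F_\theta'(m_\theta)$ and $\kappa_\theta=F_\theta''(m_\theta)$. Differentiate at $u=0$, using (3.1), $f'''(m^*)=-2\beta m^*\kappa$ and $\beta(m^*)^2=\beta-\kappa$. The result is

$$\partial_um_\theta=\frac{m^*\kappa}{1-\kappa},\qquad\partial_u\kappa_\theta=\kappa^2-\frac{2\kappa(\beta-\kappa)}{1-\kappa},\qquad\partial_u\chi_0=-(1-\kappa)\delta(\beta).$$

Now (ii) follows from (3.6) and the expansion of $\hat u$. ◇

## 4. Joint fluctuations of the wells

A *well* is a pair $a=(\mu,\theta)$, where $\theta$ is a thermal or a ground label.

- In the thermal case, $L_a=L_\mu(\beta)$, and $\langle\cdot\rangle$ is the average for the density proportional to $e^{-\beta N\Phi}$ on $B_\mu$.
- In the ground case, $L_a=\hat L_\mu(\beta)$, and $\langle\cdot\rangle$ is evaluation at the minimizer of $\Phi$ in $B_\mu$. If the minimizer is not unique, we use the center of the ball instead.

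In both cases we write $\zeta=\langle z\rangle$.

We write $X\prec N^s$ if $\|X\|_{L^p}\le C_{p,\epsilon}N^{s+\epsilon}$ for all $p$ and all $\epsilon>0$. We write $X\simeq Y$ if $X-Y\prec N^{-c}$ for some $c>0$. These bounds are meant uniformly in all wells, sites and sets of sites. They are preserved by conditional expectations, and by maxima over polynomially many terms. All our variables are polynomially bounded, so events of probability $e^{-cN}$ can be ignored.

We use two standard inequalities.

**(BL)** If a probability density $e^{-V}$ on a convex set satisfies $\nabla^2V\ge k>0$, then $\mathrm{Var}\,G\le k^{-1}\sup|\nabla G|^2$ [BL].

**(T)** If $G$ is convex and $k$-Lipschitz on $[-1,1]^M$, then $\|G(\xi_1)-\mathbb EG(\xi_1)\|_{L^p}\le C_pk$ [T1].

The combination of (BL) with the cavity method for this model is due to [BG2]. Deducing self-averaging from convexity is familiar from [ST, BCPS], and our treatment of the minimizer follows the leave-one-out method of [EK]. We give full proofs because we need polynomial rates in all $L^p$, for two coupled systems.

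### 4.1. Self-averaging

For $I\subset\{1,\dots,N\}$, let $\tilde\xi$ be a copy of $\xi$ with $\tilde\xi_i=\xi_i$ for $i\in I$, and with the other $\tilde\xi_i$ resampled independently. Take a well $a$ built from $\xi$ and a well $\tilde a$ built from $\tilde\xi$. Tildes always refer to the second system, and $\langle\cdot\rangle$ also denotes the product average.

**Lemma 4.1:** *Let $G(z,\tilde z)$ be one of $z_\nu$, $|z|^2$, $(z,\tilde z)$ or $N^{-1}\sum_i\psi((\xi_i,z),(\tilde\xi_i,\tilde z))$, where $\psi$ and its first two derivatives are bounded. Then*

$$\big\langle\,|G-\mathbb E\langle G\rangle|\,\big\rangle\simeq0.$$

**Proof:** Put $b=\beta$ for a thermal label and $b=N^{1/10}$ for a ground label, and define $\tilde b$ likewise. Let

$$\Lambda(s)=\frac1N\ln\int_{B_\mu\times\tilde B_{\tilde\mu}}e^{-N(b\Phi(z)+\tilde b\tilde\Phi(\tilde z)-sG)}\,dz\,d\tilde z.$$

Suppose both samples lie in $\Omega_N$. Then the gradient and the Hessian of $G$ are bounded, so (BL) gives $0\le\Lambda''(s)\le C$ for $|s|\le c$.

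Let $U_i$ be the difference between $N\Lambda(s)$ and the same quantity with the terms of site $i$ removed. Since $0\le f(x)\le|x|$, we have $U_i\ge-C$ and $\mathbb Ee^{U_i}\le Ce^{C(b+\tilde b)^2}$. Hence $U_i\prec N^{1/5}$. Burkholder's inequality for the independent pairs $(\xi_i,\tilde\xi_i)$ gives $\Lambda(s)-\mathbb E\Lambda(s)\prec N^{-3/10}$.

The difference quotient with $s=N^{-3/20}$ now shows that $\Lambda'(0)\simeq$ a constant. Here $\Lambda'(0)$ is the mean of $G$ under the measure with $s=0$, and $\Lambda''(0)/N\le C/N$ is its variance. This proves the lemma for thermal labels.

For a ground label, integrate $(z-\zeta,\nabla\Phi)\ge c_0|z-\zeta|^2$ by parts against $e^{-bN\Phi}$ on $B_\mu$. The boundary term has a favorable sign, so the mean of $|z-\zeta|^2$ is at most $\alpha/(c_0b)$. Since $G$ is Lipschitz, we may replace $z$ by $\zeta$. ◇

### 4.2. Adding one neuron

The superscript $(i)$ refers to the function $\Phi^{(i)}=\Phi+N^{-1}f((\xi_i,\cdot))$, which does not depend on $\xi_i$. The cavity field is $h_i=(\xi_i,\zeta^{(i)})$. By Hoeffding's inequality, $h_i\prec1$.

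**Lemma 4.2:** *For each label there is a deterministic $\tau\in[0,C\alpha]$ with the following properties. Put $F=f$ in the thermal case and $F=F_{(\beta,\tau)}$ in the ground case. Then*

*(a) $|\zeta-\zeta^{(i)}|\simeq0$ and $\big|\zeta-N^{-1}\sum_i\xi_i\langle f'((\xi_i,z))\rangle\big|\simeq0$;*

*(b) $L_a-L_a^{(i)}\simeq F(h_i)+\mathrm{const}$;*

*(c) $\langle f'((\xi_i,z))\rangle\simeq F'(h_i)$ and $(\xi_i,\zeta)\simeq h_i+\tau F'(h_i)$;*

*(d) $\tau\big(1-N^{-1}\sum_iF''(h_i)\big)\simeq\alpha$.*

**Proof:** We work on $\Omega_N$ and write $y=\zeta^{(i)}$. When we use the randomness of $\xi_i$, we condition on the other sites and assume only that some value of $\xi_i$ completes them to an element of $\Omega_N$. This already implies that $c_0\le\nabla^2\Phi^{(i)}\le1$ on $B_\mu$, and that the minimizer of $\Phi^{(i)}$ lies within $\rho/4$ of the center.

*Thermal labels.* Interpolate linearly between $\Phi^{(i)}$ and $\Phi$. The derivative of the average of a $C$-Lipschitz function is its covariance with $\beta f((\xi_i,z))$. By (BL) this is $O(\sqrt M/N)$. Thus $|\zeta-y|\le CN^{-1/2}$. Together with Lemma 4.1, the same bound shows that $s=\langle|z-y|^2\rangle^{(i)}$ satisfies

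$$\beta s\simeq\beta\langle|z-\zeta|^2\rangle\simeq\tau\equiv\beta\,\mathbb E\langle|z-\zeta|^2\rangle\le C\alpha.$$

Let $\Psi(x)=\ln\langle e^{(x,z-y)}\rangle^{(i)}$. It vanishes at $0$ together with its gradient, and (BL) gives $0\le\nabla^2\Psi\le C/N$. So, for bounded $t$, the function $\xi_i\mapsto\Psi(t\xi_i)$ is bounded, convex and $CN^{-1/2}$-Lipschitz on the cube, and (T) applies. Writing $\mathbb E_i$ for the expectation over $\xi_i$, we also have

$$\mathbb E_ie^{\Psi(t\xi_i)}=\Big\langle\prod_\nu\cosh t(z_\nu-y_\nu)\Big\rangle^{(i)}=e^{t^2s/2}+O(N^{-1/2}).$$

Indeed, $|z-y|^2$ has variance at most $C/N$, and the bound $\Psi(x)\le C|x|^2/N$ gives $\langle(z_\nu-y_\nu)^4\rangle^{(i)}\le CN^{-2}$. Hence $\Psi(t\xi_i)-t^2s/2\prec N^{-1/2}$. By convexity in $t$, also $\partial_t\Psi(t\xi_i)-ts\prec N^{-1/4}$.

Put $x=(\xi_i,z)$. Then $\langle\cdot\rangle=\langle\cdot\,\cosh\beta x\rangle^{(i)}/\langle\cosh\beta x\rangle^{(i)}$. The last two estimates at $t=\pm\beta$ yield

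$$L_a-L_a^{(i)}\simeq f(h_i)+\tau/2,\qquad\langle f'(x)\rangle\simeq f'(h_i),$$

$$\langle x\rangle\simeq h_i+\tau f'(h_i),\qquad\langle xf'(x)\rangle\simeq h_if'(h_i)+\tau.$$

This proves (b) and (c). It also shows that $\beta\langle(x-\langle x\rangle)f'(x)\rangle\simeq\tau f''(h_i)$.

Finally, integrate by parts with a smooth cutoff that is supported in $B_\mu$ and equals one within $\rho/4$ of the center. By Corollary 2.2,

$$\langle\nabla\Phi\rangle=O(e^{-cN}),\qquad\beta\langle(z-\zeta,\nabla\Phi)\rangle=\alpha+O(e^{-cN}).$$

These identities give the second part of (a), and (d).

*Ground labels.* The second part of (a) is the equation $\nabla\Phi(\zeta)=0$. Let

$$H=\nabla^2\Phi^{(i)}(y),\qquad r=N^{-1}H^{-1}\xi_i,\qquad\tau_i=(\xi_i,r)\le\alpha/c_0.$$

Then $|r|\le CN^{-1/2}$. Hoeffding's inequality gives $(\xi_j,r)\prec N^{-1/2}$ for $j\ne i$, and (T) gives $\tau_i\simeq N^{-1}\mathrm{tr}\,H^{-1}$.

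Let $x$ solve $x=h_i+\tau_if'(x)$ and put $z^*=y+f'(x)r$, so that $(\xi_i,z^*)=x$. Taylor's formula at $y$ gives

$$\nabla\Phi(z^*)=\frac1N\sum_{j\ne i}\epsilon_j\xi_j,\qquad|\epsilon_j|\le C(\xi_j,r)^2,$$

$$N\Phi(z^*)=N\Phi^{(i)}(y)+\frac{\tau_i}2f'(x)^2-f(x)+O\Big(\sum_{j\ne i}|(\xi_j,r)|^3\Big).$$

Since $\|A\|\le2$, we get $|\nabla\Phi(z^*)|\prec N^{-1}$. By Lemma 2.1(i), $|\zeta-z^*|\prec N^{-1}$ and $\Phi(z^*)-\Phi(\zeta)\prec N^{-2}$. This proves (a), and it proves (b) and (c) with $\tau_i$ in place of $\tau$.

It remains to replace $\tau_i$ by a constant. Put $x_j=(\xi_j,\zeta)$, $\hat H=\nabla^2\Phi(\zeta)$ and $\hat\tau=N^{-1}\mathrm{tr}\,\hat H^{-1}$. The bounds above give $(\xi_j,\zeta-y)\prec N^{-1/2}$ for $j\ne i$. Therefore

$$\big\|\hat H-H+N^{-1}f''(x_i)\xi_i\xi_i^t\big\|\prec N^{-1/2}.$$

The formula for the inverse of a rank one perturbation gives $\hat\tau\simeq\tau_i$ and $N^{-1}(\xi_i,\hat H^{-1}\xi_i)\simeq\hat\tau/(1-\hat\tau f''(x_i))$. Inserting this in $\mathrm{tr}(\hat H^{-1}\hat H)=M$, we find

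$$Q(\hat\tau)\simeq\alpha,\qquad\text{where}\quad Q(t)=t\Big(1-\frac1N\sum_i\frac{f''(x_i)}{1-tf''(x_i)}\Big).$$

We have $N^{-1}\sum_if''(x_i)=1-\hat H_{11}\le1-c_0$. So $Q'\ge c_0/2$ on $[0,2\alpha/c_0]$, an interval that contains $\hat\tau$. Define $\tau$ in this interval by $\mathbb E[Q(\tau)\mid\Omega_N]=\alpha$. Lemma 4.1 gives $Q(\tau)\simeq\alpha$, and hence $\tau\simeq\hat\tau\simeq\tau_i$. By (3.1), the relation $Q(\tau)\simeq\alpha$ is (d). ◇

### 4.3. The law of the cavity fields

We return to the two coupled systems, with $|I|=tN$.

**Lemma 4.3:** *In Lemma 4.2 one may replace $F$ by $F_\theta$. Moreover, let $(y,\tilde y)$ be a bounded random pair, independent of $\xi_i$, with $|y-\zeta|\simeq0$ and $|\tilde y-\tilde\zeta|\simeq0$. If $\psi$ is smooth with polynomially bounded derivatives, then*

$$\mathbb E_i\,\psi\big((\xi_i,y),(\xi_i,\tilde y)\big)\simeq\mathbb E\,\psi\big(m_\theta\epsilon_\mu+X,\ m_{\tilde\theta}\epsilon_{\tilde\mu}+\tilde X\big). \tag{4.1}$$

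*Here the $\epsilon_\nu$ are independent symmetric signs. The pair $(X,\tilde X)$ is centered Gaussian and independent of them, with variances $R_\theta,R_{\tilde\theta}$ and covariance $S_t\mathbb 1_{\{\mu=\tilde\mu\}}$.*

**Proof:** Put $m=\mathbb E\zeta_\mu$, $v=\zeta-me^\mu$ and $R=\mathbb E|v|^2$. Define $\tilde m,\tilde v,\tilde R$ likewise, and let $S=\mathbb E(v,\tilde v)$.

Reverse the sign of pattern $\nu$ in both samples. If $\nu\neq\mu$, this reverses the $\nu$-th coordinate of $\zeta$. If $\nu=\mu$, it reverses all the other coordinates. Hence $\mathbb Ev=0$, and $S=0$ when $\mu\ne\tilde\mu$. By Lemma 4.1,

$$\|v\|_\infty\simeq0,\qquad|v|^2\simeq R,\qquad(v,\tilde v)\simeq S.$$

The same relations hold for $y-me^\mu$ and $\tilde y-\tilde me^{\tilde\mu}$. Set the coordinates $\mu,\tilde\mu$ of these two vectors to zero. Then replace the remaining $\xi_i^\nu$ by standard normal variables, one at a time. The total error is at most a constant times the sum of the two supremum norms. This proves (4.1) with the parameters $m,\tilde m,R,\tilde R,S$.

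We now identify these parameters. In the rest of the proof, equalities hold up to $O(N^{-c})$. Take expectations in Lemma 4.2(d) and in the $\mu$-th coordinate of (a), and use (c). Since $F$ is even, we get

$$m=\mathbb EF'(m+X),\qquad\tau(1-\bar\kappa)=\alpha,\qquad\text{where }\bar\kappa\equiv\mathbb EF''(m+X). \tag{4.2}$$

Let $\mu=\tilde\mu$. By (a),

$$m\tilde m+S=\frac1N\sum_i\mathbb E\big[\langle f'((\xi_i,z))\rangle\,(\xi_i,\tilde\zeta)\big].$$

For $i\notin I$, the vector $\xi_i$ is independent of $(\zeta^{(i)},\tilde\zeta)$. So the $i$-th term equals $\mathbb E[F'(m+X)(\tilde m+\tilde X)]=m\tilde m+\bar\kappa S$. For $i\in I$, we apply (c) to both factors and use the pair $(\zeta^{(i)},\tilde\zeta^{(i)})$. This gives the same value plus $\tilde\tau\,\mathbb E[F'\tilde F']$. Thus

$$(1-\bar\kappa)S=t\,\tilde\tau\,\mathbb E\big[F'(m+X)\tilde F'(\tilde m+\tilde X)\big]. \tag{4.3}$$

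Take first $\tilde a=a$ and $t=1$, so that $S=R$. Then $(m,R)\in\mathcal D$, and (4.2), (4.3) are the equations (3.2), with $u=0$ in the thermal case and $u=\tau$ in the ground case. An approximate fixed point of a contraction is close to the fixed point. Hence $(m,R)=(m_{(\beta,u)},R_{(\beta,u)})$, and in the ground case (4.2) then gives $\tau=\hat u$. For general $\tilde\theta$ and $t$, equation (4.3) now becomes (3.3), so $S=S_t$. ◇

### 4.4. Comparison with independent Gaussian processes

Let $\Theta$ be a set of at most $N^3$ labels. For $\theta\in\Theta$ put

$$Y_\mu(\theta)=\frac{L_{(\mu,\theta)}-\mathbb EL_{(\mu,\theta)}}{\sqrt{NK(\theta,\theta)}}.$$

The centering does not depend on $\mu$. Let $Z_1,\dots,Z_M$ be independent centered Gaussian processes on $\Theta$ with covariance $\cos\omega$.

Call a function $\mathcal T$ of an array $(y_\mu(\theta))$ *admissible* if it is built from differences of two coordinates by at most four layers of maxima and minima, each taken over at most $e^{(\ln N)^2}$ terms.

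**Proposition 4.4:** *Assume (1.2). There is $c_2\in(0,1/4)$ such that, with $\epsilon_N=N^{-c_2}$, for all admissible $\mathcal T$ and all $x$,*

$$\mathbb P[\mathcal T(Z)\ge x+\epsilon_N]-\epsilon_N\le\mathbb P[\mathcal T(Y)\ge x]\le\mathbb P[\mathcal T(Z)\ge x-\epsilon_N]+\epsilon_N.$$

**Proof:** Let $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$. The martingale differences of $L_a$ are

$$d_{i,a}=\mathbb E\big[(1-\mathbb E_i)(L_a-L_a^{(i)})\,\big|\,\mathcal F_i\big]\simeq\mathbb E\big[(1-\mathbb E_i)F_\theta(h_i)\,\big|\,\mathcal F_i\big].$$

In particular $d_{i,a}\prec1$. Use the coupled systems with $I=\{1,\dots,i\}$, which are conditionally independent given $\mathcal F_i$. Writing $\mathrm{Cov}_i$ for the covariance over $\xi_i$, we obtain from Lemma 4.3

$$\mathbb E[d_{i,a}d_{i,\tilde a}\mid\mathcal F_{i-1}]\simeq\mathbb E\big[\mathrm{Cov}_i\big(F_\theta(h_i),F_{\tilde\theta}(\tilde h_i)\big)\,\big|\,\mathcal F_{i-1}\big]\simeq\Gamma(S_{i/N})\,\mathbb 1_{\{\mu=\tilde\mu\}}. \tag{4.4}$$

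Now divide $d_{i,a}$ by $K(\theta,\theta)^{1/2}$. By (1.2) and Lemma 3.1 this costs only factors $N^{o(1)}$. Then $Y=N^{-1/2}\sum_id_i$. Let $V_i$ be the conditional covariance matrix of $d_i$. By (4.4), the largest entry of $|V_i-\mathbb EV_i|$ is $\simeq0$. By (3.4), the entries of $N^{-1}\sum_i\mathbb EV_i$ differ from the covariances of $Z$ by $O(N^{-c})$.

We finish by Lindeberg's method with smoothed maxima, as in [Ch, CCK] and, for martingales, [BO]. Let $k\ge1$. Suppose that, for $j=2,3$, the absolute values of the $j$-th order partial derivatives of a function $\Psi$ sum to at most $Ck^j$. Let $\gamma_i$ be independent centered Gaussian vectors with covariances $\mathbb EV_i$, independent of $\xi$.

Replace $d_i$ by $\gamma_i$ for $i=N,\dots,1$. At each step expand $\Psi$ around

$$N^{-1/2}(d_1+\dots+d_{i-1}+\gamma_{i+1}+\dots+\gamma_N).$$

The first order terms have mean zero. So the expectation changes by at most

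$$Ck^2N^{-1}\,\mathbb E\max_{a,\tilde a}|V_i-\mathbb EV_i|+Ck^3N^{-3/2}\,\mathbb E\big(\|d_i\|_\infty^3+\|\gamma_i\|_\infty^3\big).$$

Gaussian interpolation between $N^{-1/2}\sum_i\gamma_i$ and $Z$ costs another $Ck^2N^{-c}$. Altogether,

$$|\mathbb E\Psi(Y)-\mathbb E\Psi(Z)|\le Ck^3N^{-c}.$$

In $\mathcal T$, replace each maximum by $k^{-1}\ln\sum e^{k(\cdot)}$, and each minimum by the analogous expression. This changes $\mathcal T$ by at most $4(\ln N)^2/k$. For one smoothed maximum, the absolute values of the $j$-th order derivatives sum to at most $Ck^{j-1}$ for $j\le3$, whatever the number of terms. By the chain rule the same holds for four layers.

Take for $\Psi$ the composition of the smoothed $\mathcal T$ with a smooth step function of width $1/k$. Choosing $k$ to be a small power of $N$ proves the proposition. ◇

## 5. The upper envelope of the Gaussian processes

Define $b$ by $M\,\mathbb P[g>b]=1$, so that $b\sim\sqrt{2\ln N}$. Put $d(\theta,\tilde\theta)=b\,\omega(\theta,\tilde\theta)$, and let $\mu^*(\theta)$ be the index that maximizes $Z_\mu(\theta)$. By Lemma 3.1 we may assume $\cos\omega\ge1/2$.

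Let $\Pi$ be the Poisson process of parabolas $t\mapsto x+gt-t^2/2$, where $(x,g)$ has intensity $e^{-x}dx\otimes\mathcal N(0,1)$. In the variables $(x+g^2/2,\,g)$ one sees that $\Pi$ is stationary in $t$. Part (i) of the next lemma is the classical limit of Hüsler and Reiss [HR], and (1.5) is a case of Theorem 2 of [DRS]. We include the short argument.

**Lemma 5.1:** *(i) Fix $n$. Let the labels $\theta_0,\dots,\theta_n$ depend on $N$, with $d(\theta_j,\theta_k)\to|t_j-t_k|$. The partition of $\{0,\dots,n\}$ by the value of $\mu^*(\theta_j)$ converges in law to the partition by the highest parabola of $\Pi$ at $t_j$. In particular, $\mathbb P[\mu^*(\theta_0)=\mu^*(\theta_1)]\to p(|t_1-t_0|)$.*

*(ii) For two such families whose mutual distances all tend to infinity, the two partitions are asymptotically independent.*

*(iii) $\mathbb P[\mu^*(\theta)=\mu^*(\tilde\theta)]\le Ce^{-c\,d(\theta,\tilde\theta)}$.*

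**Proof:** Take $t_0=0$ and put $W_j=b(Z_1(\theta_j)-b)$. On every half line $(-L,\infty)$, $M$ times the law of $W_0$ converges to $e^{-x}dx$. Given $W_0=x$, the vector $W$ is Gaussian. Its means tend to $x-t_j^2/2$ and its covariances to $t_jt_k$.

Thus $M$ times the law of $W$ converges on $\{W_0>-L\}$ to the intensity of $\Pi$, evaluated at the $t_j$. By stationarity the same holds on each set $\{W_j>-L\}$, and hence on their union. The $M$ independent vectors therefore converge there to the Poisson process. The limit has no ties, and its maxima exceed $-L$ with probability close to one when $L$ is large. This gives the convergence of the partitions.

By the Palm formula, the probability that one parabola is the highest both at $0$ and at $d$ equals

$$\mathbb E_g\int e^{-x}\exp\big(-e^{-x}\,\mathbb E_{\tilde g}\max\{1,e^{d(\tilde g-g)}\}\big)\,dx=p(d).$$

For $x\ge0$, considering the sum of the two variables gives

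$$\mathbb P[Z_1(\theta)>x,\ Z_1(\tilde\theta)>x]\le\mathbb P[g>x]\,e^{-x^2(1-\cos\omega)/4}. \tag{5.1}$$

In case (ii), the expected number of $\mu$ that exceed $b-L/b$ in both families thus tends to zero. So the two Poisson limits are independent.

For (iii) we may assume $d\ge1$. Choose $x$ with $M\,\mathbb P[g>x]=d$. Since $d\le2b$, we have $x\ge b/2$. Each of the two maxima is below $x$ with probability at most $e^{-d}$. By (5.1), the probability in (iii) is at most $2e^{-d}+de^{-cd^2}$. ◇

For an array $y$, define the margins and their counting function by

$$\Delta_\mu(\theta)=\min_{\nu\ne\mu}\big(y_\mu(\theta)-y_\nu(\theta)\big),\qquad D^x(y)=\#\Big\{\mu:\max_{\theta\in\Theta}\Delta_\mu(\theta)\ge x\Big\}.$$

**Lemma 5.2:** *For $0<\epsilon\le1$ we have $\mathbb ED^{-\epsilon}(Z)\le e^{3\epsilon\ln N}\,\mathbb ED^0(Z)+1/N$. In particular, for a given $\theta$, the two largest values of $Z_\mu(\theta)$ differ by more than $2\epsilon_N$ with probability $1-O(\epsilon_N\ln N)$.*

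**Proof:** Fix $\theta_0\in\Theta$. Write $Z_1=g\cos\omega(\theta_0,\cdot)+Z^\perp$, where $g=Z_1(\theta_0)$ is independent of $Z^\perp$. Increasing $g$ by $2\epsilon$ raises every margin $\Delta_1(\theta)$ by at least $\epsilon$. For $g\le\ln N$, it divides the density of $g$ by at most $e^{3\epsilon\ln N}$. Since $M\,\mathbb P[g>\ln N]\le1/N$, the first claim follows. For the second, take $\Theta=\{\theta\}$, so that $D^0=1$. ◇

Put $s(\beta)=b\,\ell_\alpha(\beta_0,\beta)$ and $T=s(\beta_1)$. By (1.4), $T$ is of order $\sqrt{\alpha\ln N}$.

**Proposition 5.3:** *Suppose $T\to\infty$. Let $\Theta$ consist of $N^2+1$ thermal labels, equally spaced in $s\in[0,T]$. Then $D^{2\epsilon_N}(Z)/T$ and $D^{-2\epsilon_N}(Z)/T$ both tend to $1/\sqrt\pi$ in probability.*

**Proof:** We begin with an upper bound on the mean. For two labels, $Z_\mu(\theta)$ and $Z_\mu(\tilde\theta)$ are the projections of a standard Gaussian point of $\mathbb R^2$ on two directions at angle $\omega$. If $\mu^*(\theta)\ne\mu^*(\tilde\theta)$, the convex hull of these $M$ points has an edge whose outer normal lies between the two directions.

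By a theorem of Rényi and Sulanke [RS], the expected number of edges of this hull is asymptotic to $2\sqrt{2\pi\ln M}$. Rotation invariance then gives

$$\mathbb P[\mu^*(\theta)\ne\mu^*(\tilde\theta)]\le(1+o(1))\,b\omega/\sqrt\pi,$$

uniformly in the labels. Sum this over consecutive labels, and use Lemmas 3.1(i) and 5.2. We obtain

$$\mathbb ED^{-2\epsilon_N}(Z)\le(1+o(1))\,T/\sqrt\pi. \tag{5.2}$$

For the lower bound, fix $\eta>0$. Choose $\theta_0,\dots,\theta_n\in\Theta$ with constant spacing $\eta+o(1)$ in $s$, where $n\sim T/\eta$. Let $I_j$ be the indicator of $\mu^*(\theta_j)\ne\mu^*(\theta_{j+1})$. Lemma 5.1 applies to arbitrary sequences of labels. So $\mathbb EI_j\to1-p(\eta)$ uniformly in $j$, and $\mathrm{Cov}(I_j,I_k)\to0$ whenever $|j-k|\to\infty$. Hence $n^{-1}\sum_jI_j\to1-p(\eta)$ in probability.

Let $I_j'$ be the indicator that $I_j=1$ and that $\mu^*(\theta_k)=\mu^*(\theta_j)$ for some $k>j+1$. The difference of two parabolas of $\Pi$ is affine, so the set on which a given parabola is the highest is an interval. By Lemma 5.1(i), the indices $k\le j+L$ therefore contribute $o(1)$ to $\mathbb EI'_j$, for each fixed $L$. By Lemma 5.1(iii), the other indices contribute at most $C\sum_{l>L}e^{-c\eta l}$. Thus $\max_j\mathbb EI_j'\to0$.

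Different indices $j$ with $I_j-I_j'=1$ give different patterns $\mu^*(\theta_j)$. By Lemma 5.2, all their margins exceed $2\epsilon_N$ with probability tending to one. Hence, in probability,

$$D^{2\epsilon_N}(Z)/T\ge(1-p(\eta))/\eta-o(1).$$

By (1.5), $(1-p(\eta))/\eta\to\mathbb E(\tilde g-g)_+=1/\sqrt\pi$ as $\eta\downarrow0$. Since $0\le D^{2\epsilon_N}\le D^{-2\epsilon_N}$, this lower bound and (5.2) prove both limits. ◇

## 6. Applications to the Gibbs measures: Proofs of Theorems 1, 2 and 3

Suppose that $Y$ has margin $\Delta_\mu(\theta)\ge\epsilon_N$ at a thermal label. Then $L_\mu-L_\nu\ge c\sqrt M\epsilon_N\ge N^{1/5}$ for all $\nu\neq\mu$. On $\Omega_N$, formula (2.2) then shows that $\mu$ carries $\mathcal G_\beta$.

**Proof of Theorems 1 and 3:** Apply Proposition 4.4 to $\mathcal T=\max_\mu\Delta_\mu(\theta)$, and use Lemma 5.2. For any label $\theta$, with probability tending to one, $Y_\mu(\theta)$ has a unique maximizer, and its margin is at least $\epsilon_N$. For a thermal label this pattern carries $\mathcal G_\beta$. For a ground label, Lemma 2.1 shows that $\Phi$ has exactly one pair of absolute minima, and that they lie in the two balls of this pattern.

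For two labels take $\mathcal T=\max_\mu\min\{\Delta_\mu(\theta),\Delta_\mu(\tilde\theta)\}$. When the two maximizers are unique, $\mathcal T\ge0$ exactly if they coincide. By Lemma 5.2, $\mathbb P[|\mathcal T(Z)|\le2\epsilon_N]\to0$. So the probabilities of coincidence for $Y$ and for $Z$ differ by $o(1)$.

Under the hypothesis of either theorem, Lemma 3.1 gives $d(\theta,\tilde\theta)\to d$ for the two labels concerned. (In Theorem 3, a finite $d$ forces $\alpha\to0$.) By Lemma 5.1(i) and (iii), the probability of coincidence tends to $p(d)$.

It remains to prove (1.6). Given the vectors $z,\tilde z$ attached to $\sigma,\tilde\sigma$, the overlap $N^{-1}\sum_i\sigma_i\tilde\sigma_i$ has variance at most $1/N$. Its mean is

$$G=\frac1N\sum_i\tanh\beta(\xi_i,z)\,\tanh\tilde\beta(\xi_i,\tilde z).$$

Suppose that $\mu$ and $\tilde\mu$ carry the two measures. By Corollary 2.2, up to signs and an error $o(1)$, the pair $(z,\tilde z)$ is distributed according to the two thermal wells.

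If $\mu=\tilde\mu$, then $\|A\|\le2$ gives $G\ge m^*(\beta)m^*(\tilde\beta)-3\beta_1\rho\ge m^*(\beta_0)^2/2$, since $\rho$ is small.

For fixed $\mu\ne\tilde\mu$, reversing pattern $\tilde\mu$ changes the sign of $\langle G\rangle$, so $\mathbb E\langle G\rangle=0$. Lemma 4.1, with $I=\{1,\dots,N\}$, gives $\max_{\mu\ne\tilde\mu}\langle|G|\rangle\simeq0$. The two cases together prove (1.6). ◇

**Proof of Theorem 2:** Take $\Theta$ as in Proposition 5.3. Its mesh in $\beta$ is $O(N^{-2})$. We claim that on $\Omega_N$

$$D^{\epsilon_N}(Y)\le D_N\le D^{-\epsilon_N}(Y). \tag{6.1}$$

The first inequality follows from the observation at the beginning of this section.

For the second, suppose that $w_\mu(\beta)>x$, and let $\tilde\beta$ be the nearest point of the grid. Since $|m_N(\sigma)|^2\le\|A\|\le2$, the ratio $\mathcal G_{\tilde\beta}/\mathcal G_\beta$ is $1+O(1/N)$. By Corollary 2.2, all but $e^{-cN}$ of the weight $w_\mu(\beta)$ lies within $\rho/2$ of $\pm m^*(\beta)e^\mu$. Hence $w_\mu(\tilde\beta)\ge x/2$. By (2.2), $L_\mu(\tilde\beta)\ge\max_\nu L_\nu(\tilde\beta)-\ln(3/x)$, so the margin of $\mu$ at $\tilde\beta$ is at least $-\epsilon_N$. This proves (6.1).

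For $1\le k\le\ln N$ and any real $t$, the event $\{D^t\ge k\}$ equals $\{\mathcal T_k\ge t\}$, where

$$\mathcal T_k=\max_{E\subset\{1,\dots,M\},\ |E|=k}\ \min_{\mu\in E}\ \max_{\theta\in\Theta}\ \min_{\nu\ne\mu}\big(y_\mu(\theta)-y_\nu(\theta)\big).$$

This function is admissible. For fixed $\eta\in(0,1)$, apply Proposition 4.4 with $k=\lceil(1\pm\eta)T/\sqrt\pi\rceil$. Together with (6.1) and Proposition 5.3, it gives $D_N/T\to1/\sqrt\pi$ in probability. Since $T\sim\sqrt{2\ln N}\,\ell_\alpha(\beta_0,\beta_1)$, this is the assertion. ◇

## References

[ABC] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.

[AGS] D. J. Amit, H. Gutfreund, H. Sompolinsky, Statistical mechanics of neural networks near saturation, Ann. Phys. 173 (1987).

[BCPS] J. Barbier, W.-K. Chen, D. Panchenko, M. Sáenz, Performance of Bayesian linear regression in a model with mismatch, arXiv:2107.06936.

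[BG1] A. Bovier, V. Gayrard, The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution, arXiv:cond-mat/9507111.

[BG2] A. Bovier, V. Gayrard, Metastates in the Hopfield model in the replica symmetric regime, arXiv:cond-mat/9706080.

[BL] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976).

[BM] A. Bovier, D. M. Mason, Extreme value behavior in the Hopfield model, Ann. Appl. Probab. 11 (2001).

[BO] A. Belloni, R. I. Oliveira, A high dimensional central limit theorem for martingales, with applications to context tree models, arXiv:1809.02741.

[BSZ] G. Ben Arous, E. Subag, O. Zeitouni, Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime, Comm. Pure Appl. Math. 73 (2020).

[C] W.-K. Chen, Chaos in the mixed even-spin models, Comm. Math. Phys. 328 (2014).

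[CCK] V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, Ann. Statist. 41 (2013).

[Ch] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.

[DRS] C. Dombry, M. Ribatet, S. Stoev, Probabilities of concurrent extremes, arXiv:1503.05748.

[EK] N. El Karoui, On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators, Probab. Theory Relat. Fields 170 (2018).

[Ho] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proc. Natl. Acad. Sci. USA 79 (1982).

[HR] J. Hüsler, R.-D. Reiss, Maxima of normal random vectors: between independence and complete dependence, Statist. Probab. Lett. 7 (1989).

[KM] F. Krzakala, O. C. Martin, Chaotic temperature dependence in a model of spin glasses, Eur. Phys. J. B 28 (2002).

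[Ku] C. Külske, Metastates in disordered mean-field models: random field and Hopfield models, J. Stat. Phys. 88 (1997).

[P] D. Panchenko, Chaos in temperature in generic 2p-spin models, Comm. Math. Phys. 346 (2016).

[RS] A. Rényi, R. Sulanke, Über die konvexe Hülle von n zufällig gewählten Punkten, Z. Wahrsch. Verw. Gebiete 2 (1963).

[Sa] M. Sasaki, Construction of a neural network with temperature-dependent recall patterns, arXiv:2602.20620.

[ST] M. Shcherbina, B. Tirozzi, Rigorous solution of the Gardner problem, Comm. Math. Phys. 234 (2003).

[T1] M. Talagrand, A new look at independence, Ann. Probab. 24 (1996).

[T2] M. Talagrand, Rigorous results for the Hopfield model with many patterns, Probab. Theory Relat. Fields 110 (1998).
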